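# A priori bounds and convergence of gradient descent for first exit control problems with unconstrained drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hartmann and Schütte proposed to compute importance sampling measures for stopped diffusions by gradient descent on the coefficients of a change of drift, and left the convergence analysis open. We study this method for time-homogeneous, uniformly elliptic diffusions in bounded $C^2$ domains of any dimension, with no constraint on the size of the drift. Our main estimate shows that pointwise descent schemes keep the drift uniformly bounded. For piecewise constant bases, we deduce that gradient descent converges once the mesh size $h$ and the step size $\eta$ are small enough, given a bound on the initial drift. The excess cost after $j$ steps is $O((\eta j)^{-2}+h^{2\alpha})$ for every $\alpha<1$, and the exponent of $\eta j$ is optimal. If the dimension is one or the initial law has a bounded density, the cost also tends to the optimum for Gaussian, spline and Fourier bases of increasing resolution. These results cannot come from convexity. For a compactly supported initial law, one additional function creates, in any finite basis, a local minimum whose excess cost exceeds a constant independent of the basis.

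## 1 Introduction

The expected value of an exponential functional of a stopped diffusion can be estimated with zero variance after a suitable change of drift. This change of drift solves a first exit control problem, in which the cost of control is the relative entropy on path space. Hartmann and Schütte [11] expand the change of drift in a finite basis and apply gradient descent to the coefficients. They list the convergence of this method as an open problem.

Lie [14, 15] addressed the problem by differentiating the objective. He asserts in [15, Theorem 4.10 and Corollary 5.1] that the objective is strictly convex, and infers that gradient descent converges to a unique minimiser for every basis. We show that both assertions are false. For every problem in our class with a compactly supported initial law, there are finite bases that span the optimal control and yet have suboptimal local minima (Theorem 4.1). A convergence proof must therefore explain why the iterates avoid such minima.

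The difficulty is that nothing in the method limits the size of the drift. The cost does not limit it either, because the rescaling $u\mapsto su(s\,\cdot)$ preserves relative entropy. The local minima that we construct have bounded cost and very large drift. They imitate a diffusion that is conditioned to avoid an obstacle.

Our main estimate, Theorem 3.1, states that descent never produces such drifts. Suppose that in each step the control moves against the pointwise gradient of the Hamiltonian, at a rate that may depend arbitrarily on the position and the step but does not overshoot. Then all iterates are bounded in terms of the data and the initial supremum norm alone. The estimate holds in every dimension and tolerates small errors.

We apply it to the method of [11], without projection, truncation or additional regularisation.

- For piecewise constant bases and any initial law, including a deterministic starting point, the iterates converge if the mesh and the step size are small enough, given a bound on the initial control (Theorem 5.1). Up to the approximation error, the excess cost decays like $(\eta j)^{-2}$, with a constant independent of the mesh. The absorbing boundary prevents a faster rate (Proposition 5.2).
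- If $d=1$ or the initial law has a bounded density, the cost tends to the optimum along any sequence of bases whose kernels approximate the identity (Theorem 5.3).
- With Monte Carlo gradients from exactly simulated paths, the piecewise constant method attains relative variance $\varepsilon$ with high probability, using a number of paths polynomial in $1/\varepsilon$ (Corollary 5.4).

Throughout, the coefficients are time-homogeneous and uniformly elliptic. We do not track the dependence of constants on the dimension or the noise level. Bases consisting only of gradient fields, which are also used in [11], are covered only when $d=1$.

The closest convergence result that we know is due to Zhou and Lu [18]. They treat the policy gradient flow on a torus over a finite horizon, and allow controlled diffusion, but they assume a uniform bound on the controls and their derivatives along the flow. The absence of conditions that guarantee this bound is pointed out in [17]. Other analyses use structural conditions such as a short horizon or a sufficiently convex cost [16], a drift that is bounded over all actions [17], or a truncated Hamiltonian [9]. Bai, Chaintron, Ren and Wang [4] allow unbounded controls over a finite horizon. They study natural gradient and Newton flows, whose convex structure on path space is not available for Euclidean descent on basis coefficients. Policy iteration for the present problem is analysed in [10].

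Several of our ingredients are known. The identity (2.2) is the performance difference formula [12, 17]. Pointwise monotonicity of the value along policy gradient methods appears in [1, 18], and gradient dominance arguments appear in [1, 5, 18]. The new ingredient is the gradient estimate in Lemma 3.2. Its proof combines the classical exponential substitution [13] with a competition between two subsolutions with disjoint supports, an idea from two-phase free boundary problems [2].

Section 2 fixes the setting and computes the gradient. Section 3 contains the a priori bound, and Section 4 concerns local minima. Gradient descent is treated in Section 5. Two longer proofs are collected in Section 6.

## 2 Setup

The following assumption is in force throughout.

**Assumption 2.1.** The set $D\subset\mathbb R^d$ is a bounded $C^2$ domain, and $\nu$ is a probability measure on $D$. The drift $g$ is bounded and measurable. The diffusion coefficient $f$ is Lipschitz with values in $\mathbb R^{d\times d}$, and $\Sigma:=ff^\top$ satisfies $\Lambda^{-1}I\le\Sigma\le\Lambda I$ for some $\Lambda\ge1$. The running cost $k_{\rm run}\ge0$ is bounded and measurable, and $k_{\rm term}\in C^2(\overline D)$.

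Let $V:=L^\infty(D;\mathbb R^d)$, and let $\|\cdot\|$ denote the supremum norm. For $u\in V$, we write $\mathbb P^u$ and $\mathbb E^u$ for the law and expectation of the weak solution of

$$
\mathrm dX_t=(g+u)(X_t)\,\mathrm dt+f(X_t)\,\mathrm dB_t,\qquad X_0\sim\nu,
$$

up to the first exit time $\tau$ from $D$. A subscript $x$ indicates that $X_0=x$. As in [15], put

$$
\phi_\tau:=\int_0^\tau k_{\rm run}(X_t)\,\mathrm dt+k_{\rm term}(X_\tau),\qquad M^v_t:=\int_0^t(f^{-1}v)(X_s)\cdot\mathrm dB_s .
$$

The objective is

$$
\Phi(u):=\mathbb E^u\big[\phi_\tau+\tfrac12\langle M^u,M^u\rangle_\tau\big].\tag{2.1}
$$

A weight in front of the second term can be absorbed into $k_{\rm run}$ and $k_{\rm term}$.

We write $|v|_H^2:=v^\top Hv$, $\delta(x):=\operatorname{dist}(x,\partial D)$, and

$$
\mathcal A:=\tfrac12\operatorname{tr}(\Sigma\nabla^2),\qquad L_u:=\mathcal A+(g+u)\cdot\nabla,\qquad G_uF(x):=\mathbb E^u_x\int_0^\tau F(X_t)\,\mathrm dt .
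$$

The kernel of $G_u$ is $G_u(x,y)$, and $\rho_u:=\int G_u(x,\cdot)\,\nu(\mathrm dx)$ is the occupation density. The same objects for standard Brownian motion are denoted by $G$ and $\varrho$. Integrals without further specification are Lebesgue integrals over $D$. Positive constants $c,C$ may depend on the data in Assumption 2.1 and on a bound $S$ for the controls under consideration.

We quote the following facts.

**Lemma 2.2.** *Let $\|u\|\le S$, $1<p<\infty$ and $0<\alpha<1$.*

*(a) The operator $-L_u:W^{2,p}\cap W_0^{1,p}\to L^p$ is an isomorphism with inverse $G_u$, and $\|G_uF\|_{C^{1,\alpha}(\overline D)}\le C_\alpha\|F\|$.*

*(b) $cG(x,y)\le G_u(x,y)\le CG(x,y)$.*

*(c) $G(x,y)\ge c\,\delta(x)\delta(y)$, $\ \int G(x,y)\,\mathrm dx\le C\delta(y)$, and $\int G(x,z)G(z,y)\,\mathrm dz\le CG(x,y)$.*

For (a), see [8, Theorems 9.1, 9.13 and 9.15]. Since $\Sigma$ is Lipschitz, $L_u$ is a divergence form operator plus a bounded drift. Hence (b) follows from [3], or by integrating the heat kernel bounds of [6]. For (c), see [7]. In particular,

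$$
c\varrho\le\rho_u\le C\varrho,\qquad \varrho\ge c\delta,\qquad \textstyle\int\varrho\le C .
$$

If $d=1$, or if $\nu$ has a bounded density, then also $\varrho\le C\delta$.

Let $J_u(x)$ be the cost (2.1) for $X_0=x$. It solves $L_uJ_u+k_{\rm run}+\frac12|u|^2_{\Sigma^{-1}}=0$ with boundary values $k_{\rm term}$. Define the residual

$$
r_u:=\Sigma^{-1}u+\nabla J_u .
$$

The function $\psi(x):=\mathbb E^0_x[e^{-\phi_\tau}]$ is positive on $\overline D$, lies in every $W^{2,p}$, and solves $L_0\psi=k_{\rm run}\psi$. Set $u^*:=\Sigma\nabla\log\psi$. Substitution shows that $J_{u^*}=-\log\psi$, so $r_{u^*}=0$. The pointwise and averaged excess costs are

$$
W_u:=J_u-J_{u^*},\qquad \Gamma(u):=\Phi(u)-\Phi(u^*)=\int W_u\,\mathrm d\nu .
$$

**Lemma 2.3.** *For $u,v\in V$,*

$$
J_{u+v}-J_u=G_{u+v}\big[r_u\cdot v+\tfrac12|v|^2_{\Sigma^{-1}}\big],\tag{2.2}
$$

$$
W_u=\tfrac12G_u|u-u^*|^2_{\Sigma^{-1}}\le\tfrac12G_{u^*}|r_u|^2_\Sigma .\tag{2.3}
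$$

*Thus $u^*$ is the unique minimiser of $\Phi$. If $\|u\|\le S$, then*

$$
c\int W_u\le\Gamma(u)\le C\int\rho_u|r_u|^2 .\tag{2.4}
$$

*Proof.* Applying $-L_{u+v}$ to $J_{u+v}-J_u$ gives (2.2). The equality in (2.3) is (2.2) based at $u^*$. For the inequality, take $v=u^*-u$ and use $r\cdot v+\frac12|v|^2_{\Sigma^{-1}}\ge-\frac12|r|_\Sigma^2$. Finally, (2.3) and Lemma 2.2 give the upper bound in (2.4), as well as $\int W_u\le C\int\delta|u-u^*|^2\le C\Gamma(u)$. ∎

**Lemma 2.4.** *If $\|u\|,\|u+v\|\le S$, then*

$$
\Big|\Phi(u+v)-\Phi(u)-\int\rho_u\,r_u\cdot v-\frac12\int\rho_{u+v}|v|^2_{\Sigma^{-1}}\Big|\le C\|r_u\|\int\varrho|v|^2 .
$$

*Proof.* Let $F:=r_u\cdot v$ and $\varphi:=G_uF$. Then $G_{u+v}F-G_uF=G_{u+v}[v\cdot\nabla\varphi]$. By (2.2), the expression to be bounded equals $\int\rho_{u+v}\,v\cdot\nabla\varphi$.

Since $-L_u\varphi^2=2\varphi F-|\nabla\varphi|_\Sigma^2$, we have

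$$
0\le\int\varphi^2\,\mathrm d\nu=\int\rho_u\big(2\varphi F-|\nabla\varphi|^2_\Sigma\big).
$$

Moreover $\varphi^2\le(G_u1)\,G_u[F^2]$, so Lemma 2.2(b,c) gives $\int\varrho\varphi^2\le C\int\varrho F^2$. Hence $\int\varrho|\nabla\varphi|^2\le C\int\varrho F^2$, and the Cauchy–Schwarz inequality finishes the proof. ∎

The Fréchet derivative of $\Phi$ at $u$ is therefore $v\mapsto\int\rho_ur_u\cdot v$. It is continuous in $u$, by Lemma 2.2(a), (2.2) and the resolvent identity in the last proof. Given $b_1,\dots,b_n\in V$, gradient descent with step size $\eta$ on $a\mapsto\Phi(\sum_ka_kb_k)$ produces the controls

$$
u_{j+1}=u_j-\eta\,K(\rho_{u_j}r_{u_j}),\qquad KF:=\sum_{k=1}^nb_k\int b_k\cdot F .\tag{2.5}
$$

Along any sequence $(u_j)$ we abbreviate $\rho_j:=\rho_{u_j}$, and similarly $r_j$, $W_j$ and $\Gamma_j$.

## 3 A priori bounds

We consider schemes of the form

$$
u_{j+1}=u_j-\theta_j\,(r_j+e_j),\qquad 0\le\theta_j\le\Lambda^{-1},\quad |e_j|\le1,\tag{3.1}
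$$

where the scalar rates $\theta_j$ and the errors $e_j$ are arbitrary measurable functions on $D$. For $v=-\theta(r+e)$ with $0\le\theta\le\Lambda^{-1}$,

$$
r\cdot v+\tfrac12|v|^2_{\Sigma^{-1}}\le-\theta\,r\cdot(r+e)+\tfrac\theta2|r+e|^2=\tfrac\theta2\big(|e|^2-|r|^2\big).
$$

Hence (2.2) gives

$$
W_{j+1}-W_j\le\tfrac12G_{u_{j+1}}\big[\theta_j(|e_j|^2-|r_j|^2)\big].\tag{3.2}
$$

**Theorem 3.1.** *For every $R>0$ there exist $S\ge R$ and $\varepsilon_0>0$ with the following property. Suppose that $\|u_0\|\le R$, that (3.1) holds for $0\le j<m$, and that*

$$
\int(W_j-W_i)^+\le\varepsilon_0\qquad\text{for }0\le i\le j<m .\tag{3.3}
$$

*Then $\|u_j\|\le S$ for $0\le j\le m$. In particular, if all $e_j$ vanish, then $\sup_j\|u_j\|\le S$ for every choice of rates in (3.1).*

A direct estimate does not yield this theorem. On the length scale $1/\|u\|$, elliptic regularity gives $\|\nabla W_u\|\le C(1+\|u\|)$ for bounded $W_u$, and this allows exponential growth in $j$. We instead bound $|\nabla W_j|e^{\kappa W_j}$ for a large $\kappa$. Since $W_j$ essentially decreases in $j$, a bound of this form on past gradients is inherited by the present control. The next lemma, proved in Section 6, shows that such a bound improves itself.

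**Lemma 3.2.** *For every $A\ge1$ there exists $\kappa\ge1$, depending only on $A$, $D$ and $\Sigma$, with the following property. Let $N\ge e^{\kappa A}$, and let $W\in\bigcap_{p<\infty}W^{2,p}(D)$ vanish on $\partial D$ and satisfy $0\le W\le A$. If*

$$
|\nabla W|\le Ne^{-\kappa W},\qquad -AN^2e^{-2\kappa W}\le\mathcal AW\le A\big(1+|\nabla W|^2\big)
$$

*almost everywhere, then $|\nabla W|\le\frac12Ne^{-\kappa W}$.*

**Corollary 3.3.** *For every $A_0>0$ there exist $\kappa,N_0\ge1$ such that, for all $N\ge N_0$ and all $u\in V$ with $W_u\le A_0$,*

$$
|u-u^*|\le3\Lambda Ne^{-\kappa W_u}\ \text{ on }D\quad\Longrightarrow\quad|\nabla W_u|\le Ne^{-\kappa W_u}\ \text{ on }D .
$$

*Proof.* Put $\beta:=g+u^*$ and $A:=A_0+\|\beta\|+8\Lambda^3$. Take $\kappa$ from Lemma 3.2 and $N_0:=e^{\kappa A}$. With $w:=u-u^*$ and $W:=W_u$, (2.3) gives

$$
\mathcal AW=-(\beta+w)\cdot\nabla W-\tfrac12|w|^2_{\Sigma^{-1}}\le\|\beta\|\,|\nabla W|+\tfrac\Lambda2|\nabla W|^2\le A\big(1+|\nabla W|^2\big).
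$$

Suppose that $N':=\max_{\overline D}|\nabla W|e^{\kappa W}$ exceeds $N$. Since $N'e^{-\kappa W}\ge1$, the same equation gives $\mathcal AW\ge-AN'^2e^{-2\kappa W}$. Lemma 3.2 then yields $N'\le N'/2$, a contradiction. ∎

*Proof of Theorem 3.1.* Let $A_0:=1+\sup_{\|u\|\le R}\|W_u\|$, and take $\kappa,N_0$ from Corollary 3.3. Choose $N\ge N_0$ with $Ne^{-\kappa A_0}\ge1+R+\|u^*\|$, and set $S:=2\Lambda N+\|u^*\|$.

By Lemma 2.2(a), the functions $W_u$ with $\|u\|\le S$ have a common Lipschitz constant. We can therefore choose $\varepsilon_0$ so that, for $\|u\|,\|u'\|\le S$,

$$
\int(W_u-W_{u'})^+\le\varepsilon_0\quad\Longrightarrow\quad W_u\le W_{u'}+\kappa^{-1}\log2 .\tag{3.4}
$$

Let $w_j:=u_j-u^*$. Since $r_j=\Sigma^{-1}w_j+\nabla W_j$, the scheme reads

$$
w_{j+1}=(I-\theta_j\Sigma^{-1})w_j-\theta_j(\nabla W_j+e_j).
$$

Thus $|w_{j+1}|\le(1-\theta_j/\Lambda)|w_j|+\theta_j(|\nabla W_j|+1)$. It follows that, pointwise,

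$$
|w_j|\le\max\Big\{|w_0|,\ \max_{i<j}\Lambda\big(|\nabla W_i|+1\big)\Big\}.\tag{3.5}
$$

We prove by induction that $|\nabla W_j|\le Ne^{-\kappa W_j}$ for $j<m$. Let $j\le m$, and assume this bound for all $i<j$. By (3.5), $\|u_i\|\le S$ for all $i\le j$. If $j<m$, then (3.3) and (3.4) give $W_j\le A_0$ and $e^{-\kappa W_i}\le2e^{-\kappa W_j}$ for $i\le j$. Inserting these into (3.5) gives $|w_j|\le3\Lambda Ne^{-\kappa W_j}$. Corollary 3.3 closes the induction, and the case $j=m$ is the assertion.

If all $e_j$ vanish, then (3.3) holds by (3.2). ∎

**Remark 3.4.** The proof uses the scheme only through (3.3) and (3.5). Both also hold for $u_{j+1}=u_j-\theta_j\Sigma r_j$ with measurable $0\le\theta_j\le1$. The bound therefore applies to untruncated policy iteration, which is the case $\theta_j\equiv1$, and to its damped and blockwise versions.

## 4 Local minima

No amount of approximation power in a basis excludes suboptimal local minima. The proof of the following theorem is in Section 6.

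**Theorem 4.1.** *Suppose that $\nu$ has compact support in $D$. There exists $\gamma_0>0$ with the following property. For every finite-dimensional subspace $E\subset V$ there is a smooth $b\in V$ such that the restriction of $\Phi$ to $E+\mathbb Rb$ has a local minimiser $u$ with $\Gamma(u)\ge\gamma_0$.*

If $u^*\in E$, this local minimiser is not global, and gradient descent started there does not move. In particular, $\Phi$ is never convex under these hypotheses.

**Remark 4.2.** The contradiction with [15, Theorem 4.10 and Corollary 5.1] originates in [15, Lemma 3.7]. There $M^v$ is held fixed under a change of measure, although the Brownian motion that defines it changes. The second derivative of $u\mapsto\mathbb E^u[\phi_\tau]$ in the direction $v$ is

$$
\mathbb E^u\big[\phi_\tau\big((M^v_\tau)^2-\langle M^v,M^v\rangle_\tau\big)\big],
$$

and the bracket term is missing in [15]. We use none of the results of that paper.

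## 5 Application to gradient descent

### 5.1 Piecewise constant bases

Partition $D$ into finitely many measurable cells $D_i$ of positive measure and diameter at most $h$. Let $V_h\subset V$ consist of the fields that are constant on each cell, and let $\Pi$ denote averaging over cells. For the orthonormal basis $|D_i|^{-1/2}\mathbf 1_{D_i}\mathbf e_l$, where $\mathbf e_1,\dots,\mathbf e_d$ are the coordinate vectors, we have $K=\Pi$ in (2.5). We allow errors in the gradient:

$$
u_{j+1}=u_j-\eta\big(\Pi(\rho_jr_j)+\xi_j\big),\qquad\xi_j\in V_h,\quad|\xi_j|\le h^2|D_i|\ \text{ on }D_i .\tag{5.1}
$$

**Theorem 5.1.** *Let $R>0$ and $0<\alpha<1$. There exist $S,C,h_0,\eta_0>0$, depending only on $R$, $\alpha$ and the data, such that the following holds. Let $h\le h_0$ and $0<\eta\le\eta_0/\|\Pi\varrho\|$, and let $u_0\in V_h$ satisfy $\|u_0\|\le R$.*

*(i) For all $j\ge0$, the iterates (5.1) satisfy*

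$$
\|u_j\|\le S,\qquad\Gamma(u_j)\le C\big((1+\eta j)^{-2}+h^{2\alpha}\big).\tag{5.2}
$$

*(ii) The restriction of $\Phi$ to $V_h$ has exactly one critical point $u^h$ in the ball $\{\|u\|\le S\}$, and $u^h$ minimises $\Phi$ over this ball of $V_h$. If all $\xi_j$ vanish, then $u_j\to u^h$.*

*(iii) If $\varrho$ is bounded, then (i) also holds in function space, that is, with $V_h=V$, $\Pi=I$, $\xi_j=0$ and $h=0$.*

*Proof.* Take $S$ and $\varepsilon_0$ from Theorem 3.1, and let $h_0,\eta_0\le1$. Assume that $\|u_j\|\le S$ for $j\le m$. We prove the cost bound in (5.2) for $j\le m$, and then $\|u_{m+1}\|\le S$. No constant below depends on $m$, $\eta$ or the partition.

*Step 1: reduction to (3.1).* For $j\le m$, set

$$
\bar\rho_j:=\Pi\rho_j,\qquad\bar r_j:=\Pi(\rho_jr_j)/\bar\rho_j,\qquad\zeta_j:=\xi_j/\bar\rho_j .
$$

On each cell, $\bar r_j$ is a weighted average of $r_j$, and $u_j$ is constant. Lemma 2.2(a) therefore gives $|\bar r_j-r_j|\le Ch^\alpha$. Since $|\{\delta<s\}|\le Cs$ for all $s>0$, we have $\bar\rho_j\ge c\,\Pi\delta\ge c|D_i|$ on $D_i$. Hence $|\zeta_j|\le Ch^2$.

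For small $h_0$ and $\eta_0$, (5.1) thus has the form (3.1), with

$$
\theta_j=\eta\bar\rho_j\le C\eta_0,\qquad e_j=\bar r_j-r_j+\zeta_j,\qquad|e_j|\le Ch^\alpha .
$$

*Step 2: descent.* Let $j<m$, and write $v:=u_{j+1}-u_j=-\theta_j(\bar r_j+\zeta_j)\in V_h$. Lemma 2.4 gives

$$
\Gamma_{j+1}-\Gamma_j\le\int\bar\rho_j\big(\bar r_j\cdot v+C_1|v|^2\big).
$$

Decrease $\eta_0$ so that $C_1\theta_j\le\frac12$. The computation before (3.2) then yields

$$
\Gamma_{j+1}-\Gamma_j\le-\frac\eta2\,\mathcal D_j+\frac\eta2\int|\xi_j|^2,\qquad\mathcal D_j:=\int\bar\rho_j^{\,2}|\bar r_j|^2 .\tag{5.3}
$$

*Step 3: the rate.* By (2.4), $\Gamma_j\le C\int\bar\rho_j|\bar r_j|^2+Ch^{2\alpha}$. In a cell where $\bar\rho_j<s$, we have $\rho_j<2s$ on at least half of the cell. Since $\rho_j\ge c\delta$, it follows that $|\{\bar\rho_j<s\}|\le Cs$. As $|\bar r_j|\le C$,

$$
\int\bar\rho_j|\bar r_j|^2\le\mathcal D_j/s+Cs^2\qquad\text{for all }s>0 .
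$$

Optimising over $s$ gives $\Gamma_j^{3/2}\le C\mathcal D_j+Ch^{3\alpha}$. Together with (5.3) and $\int|\xi_j|^2\le Ch^4$, this shows that

$$
\Gamma_{j+1}\le\Gamma_j-2c\eta\,\Gamma_j^{3/2}+C\eta h^{3\alpha}.
$$

Fix a large constant $C_2$. If $\Gamma_j>C_2h^{2\alpha}$, then $\Gamma_{j+1}\le\Gamma_j-c\eta\Gamma_j^{3/2}$, and so $\Gamma_{j+1}^{-1/2}\ge\Gamma_j^{-1/2}+c\eta/2$. Otherwise $\Gamma_{j+1}\le Ch^{2\alpha}$, because $\eta\le|D|/\int\varrho$. Since $\Gamma_0\le C$, these two alternatives give the cost bound for $j\le m$.

*Step 4: approximate monotonicity.* Let $i\le j\le m$ and $t:=\eta j$. By (3.2) and Lemma 2.2,

$$
\int(W_j-W_i)^+\le C\sum_{l<j}\int\theta_l|e_l|^2\le Cth^{2\alpha}.
$$

By (2.4) and Step 3, we also have

$$
\int(W_j-W_i)^+\le\int W_j\le C\big((1+t)^{-2}+h^{2\alpha}\big).
$$

Use the first bound if $t\le h^{-2\alpha/3}$, and the second otherwise. In both cases the result is at most $Ch^{4\alpha/3}$, which is at most $\varepsilon_0$ for small $h_0$. Theorem 3.1 now gives $\|u_{m+1}\|\le S$, and (i) follows. The same argument proves (iii), where $e_j=0$ and Step 4 is immediate from (3.2).

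*Step 5: the limit.* Let all $\xi_j$ vanish. The quantity $\mathcal D_j$ is the squared norm of the gradient of $\Phi|_{V_h}$ at $u_j$, and it is summable by (5.3). Hence the bounded sequence $(u_j)$ has limit points, and each of them is critical.

Let $u\in V_h$ be any critical point with $\|u\|\le S$. Then $\Pi(\rho_ur_u)=0$, so $\|r_u\|\le Ch^\alpha$ as in Step 1. By Lemma 2.4,

$$
\Phi(u+v)-\Phi(u)\ge(c-Ch^\alpha)\int\varrho|v|^2\qquad\text{for }v\in V_h,\ \|u+v\|\le S .
$$

For small $h_0$, every critical point in the ball is thus the unique minimiser over the ball. This proves (ii). ∎

The occupation density vanishes at $\partial D$, so the control is learned slowly there. This limits the rate, in contrast with the exponential rate obtained on the torus in [18].

**Proposition 5.2.** *Suppose that $d=1$ or that $\nu$ has a bounded density. In Theorem 5.1, let all $\xi_j$ vanish, and let $u_0$ be a constant that differs from $u^*$ at some point of $\partial D$. Then there exists $c>0$, independent of $\eta$ and the partition, such that*

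$$
\Gamma(u_j)\ge c(1+\eta j)^{-2}\qquad\text{whenever }h(1+\eta j)\le c .
$$

*In function space, the bound holds for all $j$.*

*Proof.* Put $t:=1+\eta j$. Since $\varrho\le C\delta$, we have $\Pi\varrho\le C(\delta+h)$, and so $|u_j-u_0|\le Ct(\delta+h)$. By continuity of $u^*$, the function $|u_0-u^*|$ is bounded below on a neighbourhood $\mathcal N$ of some boundary point. For small $c_1$ and $ht\le c_1$, it follows that $|u_j-u^*|\ge c$ on $\mathcal N\cap\{\delta<c_1/t\}$. By (2.3), $\Gamma_j\ge c\int\delta|u_j-u^*|^2\ge ct^{-2}$. ∎

### 5.2 General bases

For each $n$, let a finite family in $V$ be given, with operator $K_n$ as in (2.5). We say that the families *approximate the identity* if $K_nF\to F$ in $L^p$ for every $F\in L^p$ and $2\le p<\infty$. Examples are the following scalar families, restricted to $D$ and multiplied by each coordinate vector.

- The Gaussians $h_n^{d/2}\gamma_{s_n}(x-h_nk)$, where $\gamma_s$ is the $N(0,s^2I)$ density, $k\in\mathbb Z^d$ satisfies $\operatorname{dist}(h_nk,D)\le1$, $s_n\to0$ and $h_n/s_n\to0$.
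- The splines $h_n^{-d/2}\mathsf B(x/h_n-k)$, $k\in\mathbb Z^d$, where $\mathsf B$ is a tensor product cardinal B-spline and $h_n\to0$.
- The real orthonormal trigonometric system on a cube containing $D$, up to frequency $n$ in each variable.

In the first two cases, the kernel of $K_n$ is symmetric and nonnegative with uniformly bounded row integrals, and $K_nF\to F$ uniformly for $F\in C_c(D)$. Schur's test and density give the claim. The third case is M. Riesz's theorem.

We run (2.5) with backtracking. Each step uses the largest of $\eta,\eta/2,\eta/4,\dots$ that does not increase $\Phi$.

**Theorem 5.3.** *Suppose that $\varrho$ is bounded, which holds if $d=1$ or if $\nu$ has a bounded density. Suppose that the families approximate the identity, and that the initial controls $u^n_0$ converge in every $L^p$, $p<\infty$, to some $u_0$ with $\|u_0\|\le R$. Let $0<\eta\le\eta_0/\|\varrho\|$, with $\eta_0$ as in Theorem 5.1. Then the iterates $u^n_j$ satisfy*

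$$
\limsup_{n\to\infty}\Gamma(u^n_j)\le C(1+\eta j)^{-2}\quad\text{for every }j,\qquad\lim_{\min(n,j)\to\infty}\Gamma(u^n_j)=0 .
$$

*Proof.* First let $u^n,u\in V$ be any controls with $u^n\to u$ in every $L^p$. Fix $1<s<\infty$. By the Sobolev and Hölder inequalities, the operators $T_nF:=(u^n-u)\cdot\nabla G_uF$ tend to zero in operator norm on $L^s$. Since $-L_{u^n}G_u=I-T_n$, we have for large $n$

$$
G_{u^n}=G_u(I-T_n)^{-1},\qquad\rho_{u^n}=(I-T_n^*)^{-1}\rho_u .
$$

As $s$ is arbitrary and $\rho_u$ is bounded, $\rho_{u^n}\to\rho_u$ in every $L^p$. By (2.2), $J_{u^n}\to J_u$ in every $W^{2,p}$. Hence $\Phi(u^n)\to\Phi(u)$, and $\rho_{u^n}r_{u^n}\to\rho_ur_u$ in every $L^p$.

Let $(u_j)$ be the function space iterates of Theorem 5.1(iii), and suppose that $u^n_j\to u_j$ in every $L^p$. The $K_n$ are uniformly bounded on each $L^p$, $2\le p<\infty$, by the Banach–Steinhaus theorem. So the trial points with step size $\eta$ converge to $u_{j+1}$.

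If $r_j\ne0$, then $\Phi(u_{j+1})<\Phi(u_j)$ by (3.2), and the trial point is accepted for large $n$. If $r_j=0$, then the increments tend to zero whichever step size is used. In both cases $u^n_{j+1}\to u_{j+1}$ in every $L^p$. Induction gives the first assertion. The second follows because $\Gamma(u^n_j)$ is nonincreasing in $j$. ∎

Suppose in addition that $\nu$ has compact support. We may append to the $n$th family a small multiple of the function $b$ from Theorem 4.1, without affecting the convergence of $K_n$. Theorem 5.3 thus applies even when every one of the finite-dimensional problems has a local minimum with excess cost at least $\gamma_0$.

### 5.3 Monte Carlo gradients and importance sampling

By Itô's formula,

$$
\phi_\tau+\tfrac12\langle M^u,M^u\rangle_\tau=J_u(X_0)+M^{\Sigma\nabla J_u}_\tau\qquad\mathbb P^u\text{-a.s.}
$$

Consequently,

$$
Y^v:=\langle M^u,M^v\rangle_\tau+\big(\phi_\tau+\tfrac12\langle M^u,M^u\rangle_\tau\big)M^v_\tau
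$$

has mean $\int\rho_ur_u\cdot v$. The Monte Carlo version of the method replaces each partial derivative by a sample mean of $Y^v$. Its output $u$ is used to estimate $\psi(x)$ by the unbiased estimator $Z:=e^{-\phi_\tau}\mathcal E(-M^u)_\tau$ under $\mathbb P^u_x$, where $\mathcal E$ is the stochastic exponential.

**Corollary 5.4.** *Let $X_0=x\in D$ be deterministic, and fix $R,c_0>0$ and $0<\alpha<1$. Let $h$ be sufficiently small, let $|D_i|\ge c_0h^d$ for all $i$, and let $\eta=\eta_0/\|\Pi\varrho\|$. Starting from $u_0\in V_h$ with $\|u_0\|\le R$, perform $m=\lceil h^{-d-1}\rceil$ steps, each with $n$ new, independent, exactly simulated paths. With probability at least $1-Cn^{-1}h^{-6d-5}$, the output $u=u_m$ satisfies*

$$
\operatorname{Var}^u_x(Z)\le Ch^{2\alpha}\,\psi(x)^2 .
$$

*Proof.* For $\|u\|\le S$, each moment of $\tau$ is bounded by a constant. Hence $\mathbb E^u|Y^v|^2\le C$ for $v=\mathbf 1_{D_i}\mathbf e_l$. Given that all earlier errors obey the bound in (5.1), Chebyshev's inequality shows that this bound fails on $D_i$ with probability at most $Cn^{-1}h^{-4}|D_i|^{-4}$. A union bound over cells and steps gives the stated probability. Since $\eta\ge ch^d$, on the good event Theorem 5.1 gives $\|u\|\le S$ and $\Gamma(u)\le Ch^{2\alpha}$.

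Put $w:=u-u^*$. Itô's formula for $\log\psi$ gives $Z=\psi(x)\mathcal E(-M^w)_\tau$. By Girsanov's theorem,

$$
\operatorname{Var}_x^u(Z)/\psi(x)^2=\mathbb E_x^{u-2w}\big[e^{\langle M^w,M^w\rangle_\tau}\big]-1 .
$$

Let $H:=G_{u-2w}|w|^2_{\Sigma^{-1}}$. By Lemma 2.2(b) and (2.3), $H\le CW_u$. The function $W_u$ is uniformly Lipschitz and has integral at most $Ch^{2\alpha}$, so $\|H\|\le\frac12$ for small $h$. By the Markov property, the $l$th moment of $\langle M^w,M^w\rangle_\tau$ under $\mathbb P^{u-2w}_x$ is at most $l!\,\|H\|^{l-1}H(x)$. Summing the exponential series bounds the relative variance by $2H(x)\le C\Gamma(u)$. ∎

## 6 Proofs

*Proof of Lemma 3.2.* Let $\kappa:=8^{6n}$, where the integer $n$ will be large. Constants in this proof depend only on $A$, $D$ and $\Sigma$. We write $B(R)$ for the ball of radius $R$ about the origin.

*Step 1: rescaling.* Extend $W$ by zero outside $D$. Fix $x_0\in D$, put $s:=Ne^{-\kappa W(x_0)}\ge1$, and define

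$$
U(y):=\kappa\Big[W\Big(x_0+\frac y{\kappa s}\Big)-W(x_0)\Big],\qquad\Omega:=\kappa s\,(D-x_0).
$$

We must show that $|\nabla U(0)|\le\frac12$. We keep the symbol $\mathcal A$ for the operator with rescaled coefficients, which has the same ellipticity constants. Then $U(0)=0$ and $|U|\le\kappa A$. In $\Omega$,

$$
|\nabla U|\le e^{-U},\qquad-\frac A\kappa e^{-2U}\le\mathcal AU\le\frac A\kappa\big(1+|\nabla U|^2\big).\tag{6.1}
$$

In particular, $e^U$ is $1$-Lipschitz on $\mathbb R^d$, and so $U(y)\le\log(1+|y|)$.

Set $R_i:=8^{2n-i}$ for $0\le i\le n$. Then

$$
U\le Cn\ \text{ on }B(R_0),\qquad R_i^2/\kappa\le8^{-2n}.
$$

In the original variables, all the balls $B(R_i)$ have radius at most one. We claim that, for large $n$,

$$
U\ge-2\quad\text{on }B(R_n).\tag{6.2}
$$

This is clear if $\kappa W(x_0)\le2$. In Steps 2 and 3 we may therefore assume that $U<-2$ outside $\Omega$.

*Step 2: two subsolutions.* With $\mu:=2\Lambda A/\kappa$, define

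$$
P:=\big((U+1)^+\big)^2,\qquad Q:=\mu^{-1}\big(e^{-\mu(U+1)}-1\big).
$$

The function $P$ vanishes near the complement of $\Omega$, so it lies in every $W^{2,p}(\mathbb R^d)$. By the lower bound in (6.1),

$$
\mathcal AP\ge2(U+1)^+\mathcal AU\ge-C/\kappa\quad\text{in }\mathbb R^d .
$$

By the upper bound in (6.1), and since $\mu|U|\le2\Lambda A^2$,

$$
\mathcal AQ=e^{-\mu(U+1)}\Big(-\mathcal AU+\frac\mu2|\nabla U|_\Sigma^2\Big)\ge-C/\kappa\quad\text{in }\Omega .
$$

Moreover $-(U+1)\le Q\le C\kappa$. The function $P$ vanishes on $\{U\le-1\}$, and $Q^+$ vanishes off this set.

Put

$$
p_i:=\sup_{B(R_i)}P,\qquad q_i:=\sup_{B(R_i)}Q^+ .
$$

Both sequences are nonincreasing, with $p_0\le Cn^2$, $q_0\le C\kappa$ and $p_n\ge P(0)=1$.

*Step 3: an alternative at each scale.* For $0\le i<n$, let $\omega_i$ be the proportion of $B(R_i/2)$ on which $U\le-1$. Let $\varepsilon>0$ be a small constant, chosen below independently of $n$.

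Suppose that $\omega_i\ge\varepsilon$. Apply the weak Harnack inequality [8, Theorem 9.22] to the nonnegative function $p_i-P$ on $B(R_i)$. For some $\sigma=\sigma(d,\Lambda)>0$, it gives

$$
\varepsilon^{1/\sigma}p_i\le\Big(\frac1{|B(R_i/2)|}\int_{B(R_i/2)}(p_i-P)^\sigma\Big)^{1/\sigma}\le C\big(p_i-p_{i+1}+R_i^2/\kappa\big).
$$

Hence, for some $c_\varepsilon\in(0,1)$,

$$
p_{i+1}\le(1-c_\varepsilon)\,p_i+C8^{-2n}.\tag{6.3}
$$

Suppose instead that $\omega_i<\varepsilon$. If $B(R_i/4)$ contained a point of $\partial\Omega$, then the $C^2$ regularity of $D$ would force $\mathbb R^d\setminus\Omega$ to occupy a fixed proportion of $B(R_i/2)$. For small $\varepsilon$ this is impossible, so $B(R_i/4)\subset\Omega$. The local maximum principle [8, Theorem 9.20] gives

$$
q_{i+1}\le\frac C{|B(R_i/4)|}\int_{B(R_i/4)}Q^++\frac{CR_i^2}\kappa\le C\varepsilon q_i+C8^{-2n}.
$$

We fix $\varepsilon$ so small that this implies

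$$
q_{i+1}\le8^{-14}q_i+C8^{-2n}.\tag{6.4}
$$

If (6.3) held for at least $n/2$ indices, then

$$
1\le p_n\le Cn^2(1-c_\varepsilon)^{n/2}+Cn8^{-2n},
$$

which is false for large $n$. Hence (6.4) holds for at least $n/2$ indices, and

$$
q_n\le C\kappa\,8^{-7n}+Cn8^{-2n}\le1
$$

for large $n$. Since $-(U+1)\le Q$, this proves (6.2).

*Step 4: the gradient at the origin.* By (6.1) and (6.2), $\operatorname{osc}_{B(R_n)}U\le Cn$, and $|\mathcal AU|\le C/\kappa$ in $B(R_n)\cap\Omega$. Also, $U$ is constant on $\partial\Omega$.

Rescale $B(R_n)$ to the unit ball. This is a magnification of the original variables, so the Lipschitz bound on the coefficients and the $C^2$ bounds on the boundary are preserved. The interior and boundary $W^{2,p}$ estimates [8, Theorems 9.11 and 9.13] and the Sobolev embedding give

$$
|\nabla U(0)|\le C\Big(R_n^{-1}\operatorname{osc}_{B(R_n)}U+R_n/\kappa\Big)\le C\big(n8^{-n}+8^{-5n}\big).
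$$

This is at most $\frac12$ for large $n$. None of the conditions on $n$ depends on $W$, $N$ or $x_0$. ∎

*Proof of Theorem 4.1.* We approximate the drift that conditions the optimally controlled process to avoid an obstacle.

*Step 1: the obstacle.* If $d\ge2$, fix a closed ball in $D\setminus\operatorname{supp}\nu$ and an equatorial disc of this ball. Let $2\gamma_0$ be the $\mathbb P^{u^*}$-probability of hitting the disc before time $\tau$. It is positive by the support theorem. Let $O$ be a thin closed ellipsoid that contains the disc and lies in the ball.

If $d=1$, let $2\gamma_0$ be the $\mathbb P^{u^*}$-probability of exit at the left endpoint. Let $O\subset D$ be a closed interval near that endpoint and to the left of $\operatorname{supp}\nu$.

In both cases, let $D'$ be the component of $D\setminus O$ that contains $\operatorname{supp}\nu$. The $L^1$ and $L^\infty$ norms are equivalent on $E$. We can therefore choose $O$ with $|D\setminus D'|$ so small that no nonzero element of $E$ vanishes almost everywhere on $D'$.

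Let $\tau_O$ be the hitting time of $O$, and put $\chi(x):=\mathbb P^{u^*}_x(\tau<\tau_O)$. Then $\chi=0$ on $O$ and $\chi=1$ on $\partial D$. In $D\setminus O$, the function $\chi$ is positive, satisfies $L_{u^*}\chi=0$, and is $C^1$ up to the boundary. By Hopf's lemma, its derivative along the outer normal of $O$ is positive. Also,

$$
\ell:=-\int\log\chi\,\mathrm d\nu\ge\int(1-\chi)\,\mathrm d\nu\ge2\gamma_0 .
$$

For $\varepsilon>0$, define

$$
q_\varepsilon:=\Sigma\nabla\log(\chi+\varepsilon),\qquad b_\varepsilon:=u^*+q_\varepsilon\in V .
$$

For $z=(t,v)\in\mathbb R\times E$ with $|z|:=|t|+\|v\|\le\frac14$, set $u_z:=(1+t)b_\varepsilon+v$ and $w:=u_z-u^*$. A direct computation gives

$$
L_{u_z}\log(\chi+\varepsilon)=\tfrac12|w|^2_{\Sigma^{-1}}-\tfrac12|tb_\varepsilon+v|^2_{\Sigma^{-1}}\quad\text{in }D\setminus O .\tag{6.5}
$$

Constants in Steps 2 to 4 may depend on $E$ and $O$, but not on $z$ or $\varepsilon$.

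*Step 2: the cost at $z=0$.* Let $F:=W_{b_\varepsilon}+\log\frac{\chi+\varepsilon}{1+\varepsilon}$. By (2.3) and (6.5), $L_{b_\varepsilon}F=0$ in $D\setminus\partial O$, and $F=0$ on $\partial D$. Since $W_{b_\varepsilon}$ is $C^1$, the normal derivative of $F$ jumps upwards across $\partial O$. So $F$ has no maximum on $\partial O$, and the maximum principle gives $F\le0$. As $\frac{\chi+\varepsilon}{1+\varepsilon}\ge\chi$, we obtain

$$
\Gamma(b_\varepsilon)\le\ell .\tag{6.6}
$$

*Step 3: the obstacle is rarely hit.* For $\Psi:=(\chi+\varepsilon)^{-1/4}$, we have in $D\setminus O$

$$
L_{u_z}\Psi=-\tfrac14\Psi\Big[\big(\tfrac38+t\big)|q_\varepsilon|^2_{\Sigma^{-1}}+(tu^*+v)\cdot\Sigma^{-1}q_\varepsilon\Big].
$$

Near $\partial O$, and outside $O$, we have $|q_\varepsilon|\ge c/(\chi+\varepsilon)$. Hence there is a small $c_1>0$ such that $L_{u_z}\Psi\le0$ on $\{0<\chi<2c_1\}$ for all $\varepsilon\le c_1$. We also require that $\chi\ge2c_1$ on $\operatorname{supp}\nu$. By optional stopping, the process started on $\{\chi=c_1\}$ reaches $O$ before $\{\chi=2c_1\}$ with probability at most $(\varepsilon/c_1)^{1/4}$.

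Under the control $u^*$, the process started in $\{\chi\ge2c_1\}$ leaves $D$ before reaching $\{\chi=c_1\}$ with probability at least $c_1$, again by optional stopping. On $\{\chi\ge c_1\}$, the field $w$ is bounded uniformly in $z$ and $\varepsilon$. By Girsanov's theorem, the same event has probability at least $c>0$ under $u_z$. The strong Markov property now gives

$$
\mathbb P^{u_z}(\tau_O<\tau)\le C\varepsilon^{1/4}.
$$

*Step 4: the cost for $|z|\le\frac14$.* Let $T:=\tau\wedge\tau_O$. By (2.3), (6.5), Itô's formula and Step 3,

$$
\begin{aligned}
\Gamma(u_z)&\ge\frac12\,\mathbb E^{u_z}\!\int_0^T|w|^2_{\Sigma^{-1}}(X_s)\,\mathrm ds\\
&\ge C\varepsilon^{1/4}\log\varepsilon-\int\log(\chi+\varepsilon)\,\mathrm d\nu+\frac12\,\mathbb E^{u_z}\!\int_0^T|tb_\varepsilon+v|^2_{\Sigma^{-1}}(X_s)\,\mathrm ds .
\end{aligned}
$$

The field $b_0:=u^*+\Sigma\nabla\log\chi$ is unbounded on $D'$. Hence the linear map $(t,v)\mapsto(tb_0+v)|_{D'}$ is injective. By finite-dimensionality, it remains injective after restriction to some smooth domain $D''\Subset D'$ that contains $\operatorname{supp}\nu$.

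On $D''$ we have $b_\varepsilon\to b_0$ uniformly. By Lemma 2.2 applied to $D''$, the occupation density up to the exit from $D''$ is at least $c\operatorname{dist}(\cdot,\partial D'')$. The last expectation above is therefore at least $c|z|^2-o(1)$. Thus, uniformly in $|z|\le\frac14$,

$$
\Gamma(u_z)\ge\ell+c|z|^2-o(1)\qquad\text{as }\varepsilon\to0 .\tag{6.7}
$$

*Step 5: conclusion.* By (6.6) and (6.7), we can fix $\varepsilon$ so that

$$
\min_{|z|\le1/4}\Gamma(u_z)>\gamma_0,\qquad\min_{|z|=1/4}\Gamma(u_z)>\Gamma(b_\varepsilon).
$$

By (2.2) and Lemma 2.2, $|\Phi(u)-\Phi(u')|\le C\int\varrho|u-u'|$ on bounded subsets of $V$. Both strict inequalities therefore persist when $b_\varepsilon$ is replaced by a sufficiently fine mollification $b$.

The minimum over $\{|z|\le\frac14\}$ is then attained at an interior point. The affine map $z\mapsto(1+t)b+v$ is onto $E+\mathbb Rb$, and hence open. So this point yields a local minimiser of $\Phi$ on $E+\mathbb Rb$, with excess cost greater than $\gamma_0$. ∎
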